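\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short proof of the convergence rates of the stochastic proximal point algorithm under weak linear regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent P\u atra\c scu derived mean-square convergence rates for the stochastic proximal point algorithm with stepsizes $\mu_0/k^\gamma$, under a growth condition on the averaged Moreau envelope called weak linear regularity. We prove these rates from one two-sided subgradient inequality and one induction step, which is the same in every stepsize regime. The proof uses no estimates of products or integrals, and it gives an explicit constant valid at every iteration. The original statement needs two corrections: the error must be measured by the distance to the optimal set, and one exponent contains a spurious factor $2$. We show that both corrections are necessary, and we determine the best exponent in the affected case.
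\end{abstract}

\noindent\textbf{Keywords:} stochastic proximal point, weak linear regularity, Moreau envelope, quadratic growth, sublinear convergence rate

\section{Introduction}

A common point of many closed convex sets can be approximated by projecting, at each iteration, onto one set drawn at random. If the sets are linearly regular, this scheme converges linearly \cite{Ned10}. Replacing the projections by proximal maps of random convex functions gives the stochastic proximal point (SPP) algorithm for the problem
\begin{equation}\label{problem}
F^*=\min_{x\in\R^n}F(x),\qquad F(x):=\E[F(x;\xi)].
\end{equation}
P\u atra\c scu \cite{Pat} extended linear regularity to this setting (Assumption~\ref{ass:wlr} below, with modulus $\sigma_\mu$). Let $\mu_k=\mu_0/k^\gamma$ be the stepsizes and put $a=\mu_0\sigma_{\mu_0}$. His main result \cite[Theorem 4.3]{Pat} bounds the mean squared error of the $k$th iterate by
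\begin{equation}\label{printed}
\begin{array}{ll}
\mathcal O(k^{-\gamma})&\text{if }0<\gamma<1,\\[2pt]
\mathcal O(1/k)&\text{if }\gamma=1,\ a>e-1,\\[2pt]
\mathcal O(\ln k/k)&\text{if }\gamma=1,\ a=e-1,\\[2pt]
\mathcal O(k^{-\ln(1+a)})&\text{if }\gamma=1,\ a<e-1.
\end{array}
\end{equation}
We have written \eqref{printed} in the form that the argument of \cite{Pat} supports, which differs from the printed statement in two places. The error is printed as $\E\norm{x^k-x^*}^2$, while the abstract and the proof of \cite{Pat} concern the distance to the optimal set. The last exponent is printed as $2\ln(1+a)$, while the final estimate of that proof gives $\ln(1+a)$. Both literal readings are false (Section~\ref{sec:sharp}).

The four cases in \eqref{printed} arise from solving a recurrence and then estimating the solution. This suggests the following question:

\smallskip
\noindent\emph{Can all the rates be obtained from one computation, without solving the recurrence?}
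\smallskip

\noindent They can. The contributions of this paper are the following.

\noindent $(i)$ We give a short, self-contained proof of \eqref{printed}. It consists of Lemma~\ref{lem:step} and Theorem~\ref{th:main}, and needs nothing from the Appendix. The key observation is that $\ln(1+a)<a$. Hence none of the cases, not even $a=e-1$, is critical for the recurrence, and a single bound $C/k^p$ passes from $k$ to $k+1$ in all of them.

\noindent $(ii)$ The same computation gives an explicit $C$, removes the logarithm, and yields $\mathcal O(1/k)$ under the weaker condition $\mu_0\sup_\mu\sigma_\mu>1$.

\noindent $(iii)$ Separately, we check that no valid case is lost by correcting the exponent. For $\gamma=1$ and $a<1$, the best exponent is exactly $a$, which is smaller than $2\ln(1+a)$. For $a\ge1$, SPP reaches the optimal set in one step.

\subsection{Related work}

SPP has been studied under various convexity and smoothness hypotheses in \cite{RyuBoy,Bia,PatNec,AsiDuc}. An inexact version is analyzed in \cite{Zhu} under quadratic growth and a local Lipschitz condition on the components.

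The closest work is \cite{Pat}. The one-step inequality in Lemma~\ref{lem:step} comes from that paper, where it is deduced from strong convexity of the proximal subproblem and a separate lemma on Moreau envelopes. We reprove it, obtaining these two ingredients as the two ends of one chain. After this point the arguments differ. In \cite{Pat} the recurrence is unrolled, the products are bounded by Bernoulli's inequality, and the resulting sum is split in two. The pieces are treated by integral comparisons and a telescoping identity, and the final case analysis is referred to \cite[Corollary 15]{PatNec}. The same route is written out for a splitting method in \cite{PatIro}, where the ranges $\gamma<\frac12$, $\gamma=\frac12$ and $\frac12<\gamma<1$ are treated separately. None of these steps is needed here.

Recurrences of this kind go back to Chung \cite{Chung}; see also \cite[Chapter 2]{Pol}. Jiang, Li, Milzarek and Qiu \cite[Lemma 2.4]{Jiang} derive a nonasymptotic Chung lemma from a general comparison theorem, followed by separate product estimates for $\gamma<1$ and $\gamma=1$. Cortild, Cartis and Peypouquet \cite[Lemma A.4]{Cor} treat $\gamma=1$ by unrolling. Combined with Lemma~\ref{lem:step}, such results also give our orders of convergence, and we claim no new fact about scalar recurrences. We use only the elementary induction familiar from the $\mathcal O(1/k)$ analysis of stochastic gradient descent \cite[Section 2.1]{Nem}, with the exponent left free as in Chung's lemma. Our point is that this one induction suffices for the whole theorem.

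Convex functions with spiraling gradient curves appear in \cite{DLS,BolPau}. Our lower bound also uses a spiral, together with the standard interpolation of a convex function by affine pieces, as in performance estimation \cite{THG}.

\medskip
\noindent\textbf{Notations.} The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$, and $\partial$ is the convex subdifferential. We write $X^*$ for the optimal set of \eqref{problem}, $\pi(x)$ for the projection of $x$ onto $X^*$, and $d(x)=\norm{x-\pi(x)}$. Finally, $t_+=\max\{t,0\}$.

\subsection{Problem formulation}

The components $F(\cdot;\xi):\R^n\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, so indicator functions of constraints are allowed. As usual, $F(\cdot;\cdot)$ is understood to be a normal integrand, which makes the quantities below measurable.

\begin{assumption}\label{ass:basic}
The value $F^*$ is finite and $X^*\ne\emptyset$. There is $S\ge0$ such that every $x^*\in X^*$ admits a measurable selection $g(\xi)\in\partial F(x^*;\xi)$ with $\E[g]=0$ and $\E\norm{g}^2\le S$.
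\end{assumption}

\noindent This is the only part of \cite[Assumption 1.1]{Pat} that we need. The set $X^*$ is convex, and it is closed by Fatou's lemma applied to $F(x;\xi)-F(x^*;\xi)-\ip{g}{x-x^*}\ge0$. For $\mu>0$, the Moreau envelopes are
\[
F_\mu(x;\xi)=\min_{z\in\R^n}\Big\{F(z;\xi)+\frac1{2\mu}\norm{z-x}^2\Big\},\qquad F_\mu(x)=\E[F_\mu(x;\xi)],\qquad F_\mu^*=\inf_xF_\mu(x).
\]
The minimizer $z=z_\mu(x;\xi)$ is characterized by $(x-z)/\mu\in\partial F(z;\xi)$.

\section{Weak linear regularity}

The structural hypothesis is \cite[Assumption 2.2]{Pat}, where $\sigma_\mu$ is denoted by $\sigma_{F,\mu}$.

\begin{assumption}\label{ass:wlr}
There are $\beta\ge0$ and a nonincreasing function $\mu\mapsto\sigma_\mu>0$ such that
\[
\frac{\sigma_\mu}{2}\,d^2(x)\le F_\mu(x)-F_\mu^*+\mu\beta\qquad\forall x\in\R^n,\ \mu>0.
\]
\end{assumption}

\noindent For indicator functions of sets $X_\xi$, linear regularity means $\E[\operatorname{dist}^2(x,X_\xi)]\ge\kappa\, d^2(x)$ for some $\kappa>0$. This is the case $\sigma_\mu=\kappa/\mu$, $\beta=0$. The next example will be used to test the rates.

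\begin{example}\label{ex}
On $\R^2$ let $F(x;\xi)=\frac12x_1^2+\xi(x_1+x_2)$, where $\xi$ is a uniform random sign. Then $X^*=\{x:x_1=0\}$ and
\[
z_\mu(x;\xi)=\Big(\frac{x_1-\mu\xi}{1+\mu},\ x_2-\mu\xi\Big),\qquad F_\mu(x)-F_\mu^*=\frac{x_1^2}{2(1+\mu)}.
\]
Both assumptions hold, with $S=2$, $\beta=0$ and $\sigma_\mu=1/(1+\mu)$.
\end{example}

\section{The Stochastic Proximal Point algorithm}

Fix $x^0\in\R^n$ and positive stepsizes $\{\mu_k\}_{k\ge0}$.

\begin{flushleft}
\textbf{SPP}$(x^0,\{\mu_k\}_{k\ge0})$: for $k=0,1,2,\dots$\\
1. Draw a copy $\xi_k$ of $\xi$, independently of the past.\\
2. Set $x^{k+1}=z_{\mu_k}(x^k;\xi_k)$.
\end{flushleft}

\noindent Throughout we write
\[
r_k=\E[d^2(x^k)],\qquad B=S+2\beta,\qquad a=\mu_0\sigma_{\mu_0}.
\]

\section{Iteration complexity of SPP}

Assumptions~\ref{ass:basic} and~\ref{ass:wlr} are in force in this section. We also suppose $X^*\neq\R^n$, since otherwise every $r_k$ is zero.

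\begin{lemma}\label{lem:step}
For all $x\in\R^n$ and $\mu>0$,
\begin{equation}\label{step}
\E\big[d^2(z_\mu(x;\xi))\big]\le(1-\mu\sigma_\mu)\,d^2(x)+B\mu^2.
\end{equation}
Moreover, $\mu\sigma_\mu\le1$.
\end{lemma}

\begin{proof}
Let $x^*\in X^*$ and $z=z_\mu(x;\xi)$. The subgradients $g$ at $x^*$ and $(x-z)/\mu$ at $z$ give
\[
\ip{g}{z-x^*}\le F(z;\xi)-F(x^*;\xi)\le\tfrac1\mu\ip{x-z}{z-x^*}.
\]
Multiply by $2\mu$, add $\norm{z-x}^2$, and use $\norm{z-x+\mu g}^2\ge0$ on the left:
\[
2\mu\ip{g}{x-x^*}-\mu^2\norm{g}^2\le2\mu\big(F_\mu(x;\xi)-F(x^*;\xi)\big)\le\norm{x-x^*}^2-\norm{z-x^*}^2.
\]
Now take expectations. The left inequality holds for every $x$, so $2\mu(F_\mu^*-F^*)\ge-\mu^2S$. Combining this with Assumption~\ref{ass:wlr}, and choosing $x^*=\pi(x)$ on the right, we get
\begin{equation}\label{chain}
\mu\sigma_\mu d^2(x)-B\mu^2\le2\mu\big(F_\mu(x)-F^*\big)\le d^2(x)-\E[d^2(z)].
\end{equation}
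This proves \eqref{step}. Since $X^*$ lies in a halfspace, $d$ is unbounded, and \eqref{step} forces $\mu\sigma_\mu\le1$.
\end{proof}

\subsection{Sublinear convergence rate}

We split the contraction $\mu_k\sigma_{\mu_k}$ into two parts. One part, $p/k$, takes the bound from $k^{-p}$ to $(k+1)^{-p}$. The other absorbs the noise.

\begin{theorem}\label{th:main}
Let $0<p\le\gamma\le1$ and $\mu_k=\mu_0/k^\gamma$ for $k\ge1$. Let $K\ge1$ be an integer such that $\delta:=\mu_0\sigma_{\mu_K}-pK^{\gamma-1}>0$. Then
\begin{equation}\label{bound}
r_k\le\frac{C}{k^p}\quad\text{for all }k\ge1,\qquad C=\max\Big\{K^p\big(r_0+KB\mu_0^2\big),\ \frac{B\mu_0^2}{\delta}\Big\}.
\end{equation}
In particular, $r_k$ satisfies all the bounds in \eqref{printed}:
\begin{itemize}
\item[$(i)$] if $\gamma<1$, then $r_k=\mathcal O(k^{-\gamma})$;
\item[$(ii)$] if $\gamma=1$, then $r_k=\mathcal O(1/k)$ for $a\ge e-1$, and $r_k=\mathcal O(k^{-\ln(1+a)})$ for $a<e-1$.
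\end{itemize}
\end{theorem}

\begin{proof}
Since $\xi_k$ is independent of $x^k$, Lemma~\ref{lem:step} gives
\begin{equation}\label{rec}
r_{k+1}\le(1-\mu_k\sigma_{\mu_k})\,r_k+B\mu_k^2.
\end{equation}
For $1\le k\le K$ this yields $r_k\le r_0+KB\mu_0^2\le C/k^p$. For $k\ge K$, the monotonicity of $\sigma_\mu$ gives $1\ge\mu_k\sigma_{\mu_k}\ge(pK^{\gamma-1}+\delta)/k^{\gamma}\ge p/k+\delta/k^\gamma$. Hence $r_k\le C/k^p$ implies
\[
r_{k+1}\le\Big(1-\frac pk\Big)\frac C{k^p}-\frac{\delta C}{k^{\gamma+p}}+\frac{B\mu_0^2}{k^{2\gamma}}\le\Big(1-\frac pk\Big)\frac C{k^p}\le\frac{C}{(k+1)^p}.
\]
The second inequality uses $\delta C\ge B\mu_0^2$ and $p\le\gamma$. The third says that $t^{-p}$ lies above its tangent at $t=k$. This proves \eqref{bound} by induction.

For $(i)$, take $p=\gamma$ and any $K$ with $\gamma K^{\gamma-1}<a$. For $(ii)$, take $K=1$ and $p=\min\{1,\ln(1+a)\}$, which is smaller than $a$.
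\end{proof}

\noindent The proof of the main theorem is now complete. The remaining results are complements.

\begin{remark}\label{rem:more}
For $\gamma=1$, taking $K$ large shows that \eqref{bound} holds for every $p\in(0,1]$ with $p<\mu_0\sup_\mu\sigma_\mu$. Thus $r_k=\mathcal O(1/k)$ whenever $\mu_0\sup_\mu\sigma_\mu>1$, which can always be arranged by increasing $\mu_0$. In contrast, $a\ge e-1$ is possible only if $X^*=\R^n$, by Lemma~\ref{lem:step}.

If $a<1$, the exponent $a$ itself is also attained. Indeed, $(1+1/k)^a(1-a/k)\le(1+a/k)(1-a/k)\le1$, so \eqref{rec} gives
\[
(k+1)^ar_{k+1}\le k^ar_k+2B\mu_0^2k^{a-2}.
\]
The last term is summable, and therefore $r_k=\mathcal O(k^{-a})$.
\end{remark}

\subsection{Linear convergence rate}

The interpolation result \cite[Corollary 4.5]{Pat} follows from the same lemma.

\begin{corollary}
If $\mu_k\equiv\mu$, then $r_k\le(1-\mu\sigma_\mu)^kr_0+B\mu/\sigma_\mu$. If moreover $\beta=0$ and $0\in\partial F(x^*;\xi)$ for all $x^*\in X^*$ and all $\xi$, then $r_k\le(1-\mu\sigma_\mu)^kr_0$.
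\end{corollary}

\begin{proof}
By Lemma~\ref{lem:step}, $r_{k+1}-B\mu/\sigma_\mu\le(1-\mu\sigma_\mu)(r_k-B\mu/\sigma_\mu)$, and the factor is nonnegative. In the second case we may take $g=0$, so that $B=0$.
\end{proof}

\subsection{Sharpness of the statement}\label{sec:sharp}

We now justify the two corrections made in \eqref{printed}.

First, $d(x^k)$ cannot be replaced by the distance to a fixed optimal point. In Example~\ref{ex}, the coordinate $x_2^k=x_2^0-\sum_{j<k}\mu_j\xi_j$ has variance at least $\mu_0^2$ for $k\ge1$. Hence $\E\norm{x^k-x^*}^2\ge\mu_0^2$ for every fixed $x^*$. When the minimizer is unique, the two error measures coincide.

Second, the exponent $2\ln(1+a)$ fails in the same example. Take $\gamma=1$, $\mu_0=2$ and $x^0=(3,0)$. Then $r_1=13/9\ge1$, and $r_k\ge1/k$ implies
\[
r_{k+1}=\frac{k^2r_k+4}{(k+2)^2}\ge\frac{k+4}{(k+2)^2}\ge\frac1{k+1}.
\]
So $r_k\ge1/k$ for all $k\ge1$, although $a=2/3$ and $2\ln(1+a)=\ln(25/9)>1$. The next two results, proved in the Appendix, settle every value of $a$.

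\begin{proposition}\label{prop:one}
If $a\ge1$, then $x^k\in X^*$ almost surely for every $k\ge1$.
\end{proposition}

\begin{proposition}\label{prop:sharp}
Let $0<a<1$ and $q>a$. There are a dimension $n$, a deterministic convex function $F:\R^n\to\R$ satisfying Assumptions~\ref{ass:basic} and~\ref{ass:wlr} with $X^*=\{0\}$ and $\sigma_1=a$, and a starting point such that SPP with $\mu_0=1$ and $\mu_k=1/k$ has $k^qr_k\to\infty$.
\end{proposition}

\noindent For $a\ge1$, every rate for $r_k$ therefore holds, including the one with exponent $2\ln(1+a)$. For each $a\in(0,1)$ we have $2\ln(1+a)\ge2a\ln2>a$, so the printed exponent is false. In that range, the exponent $a$ of Remark~\ref{rem:more} is the best one that depends on $a$ alone.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Fix $x$, and put $\bar x=\pi(x)$ and $x_t=\bar x+t(x-\bar x)$ for $t\in\mathbb N$. Then $d(x_t)=\norm{x_t-\bar x}$. Define
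\[
Z_t(\xi)=\norm{x_t-\bar x}^2+2\mu_0\big(F(\bar x;\xi)-F_{\mu_0}(x_t;\xi)\big).
\]
Since $a\ge1$, the left inequality of \eqref{chain} gives $\E[Z_t]\le B\mu_0^2$. By the definition of the envelope, every $v\in\dom F(\cdot;\xi)$ satisfies
\[
Z_t(\xi)\ge2t\ip{x-\bar x}{v-\bar x}-\norm{v-\bar x}^2+2\mu_0\big(F(\bar x;\xi)-F(v;\xi)\big).
\]
The choice $v=\bar x$ shows that $Z_t\ge0$, so $\liminf_tZ_t<\infty$ almost surely by Fatou's lemma. Hence, almost surely,
\[
\ip{x-\pi(x)}{v-\pi(x)}\le0\qquad\forall v\in\dom F(\cdot;\xi).
\]
Outside one null set this holds for all $x\in\mathbb Q^n$, and then for all $x\in\R^n$ by continuity of $\pi$. Taking $x=v$ gives $\dom F(\cdot;\xi)\subseteq X^*$. Finally, $x^{k+1}\in\dom F(\cdot;\xi_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We place the iterates on a slowly contracting spiral and then fit a convex function to them. Choose $b\in(0,1)$ with $2a/(1+b)<q$. Then choose an integer $N$ so large that $\nu=\sqrt{b/N}$ satisfies $(1-b)\cosh\frac{\pi}{2\nu}>2$. In $\R^n=(\R^2)^{\otimes N}$ define
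\[
u(t)=(\cos\nu t,\sin\nu t)^{\otimes N},\qquad w(t)=e^{-t}u(t),\qquad\Gamma=w(\R)\cup\{0\}.
\]
We have $\ip{u(s)}{u(t)}=c(t-s)$, where $c(t)=\cos^N\nu t$. It follows that $\norm{u}=1$, $\norm{u'}^2=b$, $|c'|\le\sqrt b$ and $|c''|\le b$. Also $\ip{w(0)}{w'(0)}=-1$ and $\norm{w'(0)}^2=1+b$. Let $T_s$ be $e^{-s}$ times the $N$th tensor power of the rotation by $\nu s$. It is a linear similarity with $T_sw(t)=w(t+s)$, so $T_s\Gamma=\Gamma$.

\medskip
\noindent\emph{Step 1: nearest points on the spiral.} Put $m=-w'(0)/(1+b)$. We claim that $w(0)$ is a nearest point of $\Gamma$ to every $y$ that is sufficiently close to $m$ and satisfies $\ip{y-w(0)}{w'(0)}=0$.

Let $H(t)=\cosh t-b\sinh t$. From $\ip{m}{w(t)}=e^{-t}(c(t)+c'(t))/(1+b)$ we obtain
\[
\phi(t):=\norm{w(t)-m}^2-\norm{w(0)-m}^2=\frac{2e^{-t}}{1+b}\big(H(t)-c(t)-c'(t)\big).
\]
Since $H''=H>0$, we have $H(t)>(1-bt)_+$ for $t\neq0$. On the other hand,
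\[
\begin{array}{ll}
c+c'\le1+b|t|=1-bt&\text{if }t<0,\\[2pt]
c+c'=c\,(1-N\nu\tan\nu t)\le(1-bt)_+&\text{if }0<t<\frac\pi{2\nu},\\[2pt]
c+c'\le2<(1-b)\cosh t\le H(t)&\text{if }t\ge\frac\pi{2\nu}.
\end{array}
\]
Thus $\phi(t)>0$ for $t\ne0$. Moreover $\phi''(0)=2$, $\phi(-\infty)=+\infty$ and $\phi(+\infty)=\frac{1-b}{1+b}>0$.

Choose $\eta>0$ with $\phi''\ge1$ on $[-\eta,\eta]$. For $y$ as in the claim, $t\mapsto\norm{w(t)-y}^2$ is convex on this interval and stationary at $0$, so it is minimal there at $0$. The rest of $\Gamma$ is farther from $m$ than $w(0)$ by a fixed positive margin, and hence is also farther from $y$. This proves the claim.

\medskip
\noindent\emph{Step 2: the iterates.} The function $h\mapsto\ip{w(0)-w(-h)}{w'(0)}$ vanishes at $0$ and has derivative $1+b$ there. For large $k$ it therefore takes the value $a/k$ at some $h_k\sim\frac{a}{(1+b)k}$. The points $m_k=\frac ka\big(w(-h_k)-w(0)\big)$ tend to $m$ and satisfy $\ip{m_k-w(0)}{w'(0)}=0$. So Step~1 applies to $m_k$ for all $k\ge k_0$, say. For these $k$ put
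\[
t_k=\sum_{j=k_0}^{k-1}h_j,\qquad x^k=w(t_k),\qquad y^k=T_{t_{k+1}}m_k=\frac ka\,(x^k-x^{k+1}).
\]
Then $x^{k+1}$ is a nearest point of $\Gamma$ to $y^k$, and both sequences are bounded. Furthermore,
\[
\norm{x^k}^2=e^{-2t_k}=k^{-2a/(1+b)+o(1)},\qquad\text{so}\qquad k^q\norm{x^k}^2\to\infty.
\]

\medskip
\noindent\emph{Step 3: the function.} Define
\[
\ell_k(x)=\frac a2\big(\norm x^2+\norm{x^{k+1}-y^k}^2-\norm{x-y^k}^2\big),\qquad G(x)=\max\Big\{\frac a2\norm x^2,\ \sup_{k\ge k_0}\ell_k(x)\Big\}.
\]
Each $\ell_k$ is affine with gradient $ay^k$, and the coefficients are bounded. Hence $G$ is finite and convex. The nearest-point property gives $G=\frac a2\norm\cdot^2$ on $\Gamma$. In particular, $G(0)=0$ and $G(x^{k+1})=\ell_k(x^{k+1})$, so
\begin{equation}\label{incl}
(x^k-x^{k+1})/\mu_k\in\partial G(x^{k+1})
\end{equation}
for $k\ge k_0$. Since $\partial G$ is nowhere empty, we can choose $x^{k_0-1},\dots,x^0$ in turn so that \eqref{incl} holds for all $k\ge0$. Now set
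\[
L=\frac{a^2}{1-a},\qquad\beta=\frac L2\sup_k\norm{x^k}^2,\qquad F(x)=G(x)+\Big(\frac L2\norm x^2-\beta\Big)_+.
\]
We have $F\ge G$, with equality at each $x^k$. So \eqref{incl} also holds for $F$, and $\{x^k\}$ is the SPP sequence of $F$. Clearly $X^*=\{0\}$ and $F^*=F_\mu^*=0$, and Assumption~\ref{ass:basic} holds with $S=0$.

It remains to check Assumption~\ref{ass:wlr}. The Moreau envelope of $\frac s2\norm\cdot^2$ is $\frac{s}{2(1+\mu s)}\norm\cdot^2$. For $\mu\le1$,
\[
F(x)+\mu\beta\ge\frac{a+\mu L}2\norm x^2\ge\frac{a}{2(1-\mu a)}\norm x^2.
\]
Taking envelopes gives $F_\mu(x)+\mu\beta\ge\frac a2\norm x^2$, so we may take $\sigma_\mu=a$. For $\mu>1$, the bound $F\ge\frac a2\norm\cdot^2$ allows $\sigma_\mu=a/(1+\mu a)$. This modulus is nonincreasing, and $\sigma_1=a$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AsiDuc} H. Asi and J. C. Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, \emph{SIAM J. Optim.} 29 (2019), 2257--2290.

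\bibitem{Bia} P. Bianchi, Ergodic convergence of a stochastic proximal point algorithm, \emph{SIAM J. Optim.} 26 (2016), 2235--2260.

\bibitem{BolPau} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

\bibitem{Chung} K. L. Chung, On a stochastic approximation method, \emph{Ann. Math. Statist.} 25 (1954), 463--483.

\bibitem{Cor} D. Cortild, C. Cartis and J. Peypouquet, Stochastic Krasnoselskii--Mann iterations: convergence without uniformly bounded variance, arXiv:2604.22581.

\bibitem{DLS} A. Daniilidis, O. Ley and S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, arXiv:0809.0150.

\bibitem{Jiang} L. Jiang, X. Li, A. Milzarek and J. Qiu, A generalized version of Chung's lemma and its applications, arXiv:2406.05637.

\bibitem{Ned10} A. Nedi\'c, Random projection algorithms for convex set intersection problems, \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010.

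\bibitem{Nem} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, \emph{SIAM J. Optim.} 19 (2009), 1574--1609.

\bibitem{Pat} A. P\u atra\c scu, New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization, arXiv:1901.08663. Numbering refers to the version compiled in May 2020.

\bibitem{PatIro} A. P\u atra\c scu and P. Irofti, Stochastic proximal splitting algorithm for composite minimization, arXiv:1912.02039.

\bibitem{PatNec} A. P\u atra\c scu and I. Necoara, Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization, \emph{J. Mach. Learn. Res.} 18(198) (2018), 1--42.

\bibitem{Pol} B. T. Polyak, \emph{Introduction to Optimization}, Optimization Software, New York, 1987.

\bibitem{RyuBoy} E. K. Ryu and S. Boyd, Stochastic proximal iteration: a non-asymptotic improvement upon stochastic gradient descent, manuscript.

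\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, arXiv:1512.07516.

\bibitem{Zhu} S. Zhu, C. Bao, D. Sun and Y. Yuan, A tight convergence analysis of inexact stochastic proximal point algorithm for stochastic composite optimization problems, \emph{ICLR}, 2025.

\end{thebibliography}

\end{document}
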